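\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\dW}{d^{\mathrm{Wass}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Central Limit Theorems and Rearrangements:\\ The Sharp Dimension-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral representations by ridge functions give dimension-free Gaussian approximations of expectations, one activation function at a time. We show that a single coupling serves all Lipschitz activations at once. More precisely, the sorted coordinates of a normalized sum of $n$ independent random vectors can be coupled with those of the Gaussian limit at an expected root mean square distance of order $n^{-(q-2)/(3q-2)}$, provided the coordinates have bounded moments of order $q\in(2,4]$. The dimension and the covariance matrix are arbitrary. This rate, which is $n^{-1/5}$ under fourth moments, is sharp up to an absolute constant. It is also the minimax rate for estimating the law of the sorted vector, and the multiplier bootstrap attains it.
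\end{abstract}

\section{Introduction}
Two random vectors $U,V$ can be placed on one probability space at expected distance at most $\eps$ exactly when
\[
\Delta_f(U,V):=|\E[f(U)]-\E[f(V)]|
\]
is at most $\eps$ for all $1$-Lipschitz functions $f$. Let $W_n=n^{-1/2}\sum_{i=1}^nX_i$, where the $X_i\in\R^d$ are iid and centered, and let $W$ be the centered Gaussian vector with the same covariance. In general, a close coupling of $W_n$ and $W$ requires $d$ to be small compared with $n$ \citep{zhai,emz}.

\citet{partII}, continuing \citet{partI}, avoids the dimension by considering superpositions of ridge functions, such as
\begin{equation}\label{eq:ridge}
f_h(x)=\int h(\langle a,x\rangle+b)\,\mu(da,db).
\end{equation}
By linearity, $\Delta_{f_h}(W_n,W)$ is bounded by an integral of univariate errors, and only the one-dimensional marginals of $X_1$ matter. That argument compares means. It gives no information on the distribution of $f_h(W_n)$, or on the joint distribution of these variables as the activation $h$ varies. This suggests a question. Can the supremum over $h$ be moved inside the expectation? That is, is there a coupling for which
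\begin{equation}\label{eq:question}
\E\Big[\sup_{h\ 1\text{-Lipschitz}}|f_h(W_n)-f_h(W)|\Big]
\end{equation}
tends to zero uniformly in the dimension, and if so, how fast?

We prove that there is. If $\mu$ is a probability measure and the marginals $\langle a,X_1\rangle$ have bounded fourth moments, then the best possible bound on \eqref{eq:question} is of order $n^{-1/5}$. With third moments it is of order $n^{-1/7}$. The supremum in \eqref{eq:question} measures a distance between increasing rearrangements, so the result is a central limit theorem for sorted vectors. The proof rests on the fact that, at resolution $\eps$, sorted vectors have about $1/\eps$ degrees of freedom whatever their length. The main work is to use this fact without losing any power of $\eps$, although sorting is neither linear nor smooth.

\paragraph{Organization.} Section~\ref{sec:prelim} defines the distance between sorted vectors and lists the test functions that it controls. Section~\ref{sec:main} states the matching upper and lower bounds. Section~\ref{sec:appl} gives a Gaussian comparison inequality and the applications to ridge functions and to the bootstrap. Section~\ref{sec:disc} describes what remains open. The proofs are in the appendices.

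\section{Preliminaries}\label{sec:prelim}
The letters $C,c$ denote positive absolute constants that may change from line to line. For $x\in\R^N$ and $A\in\R^{N\times N}$ we use the normalized norms
\[
|x|_p=\Big(\frac1N\sum_j|x_j|^p\Big)^{1/p},\qquad |A|_p=\Big(\frac1{N^2}\sum_{j,l}|A_{jl}|^p\Big)^{1/p},
\]
and we reserve $\|\cdot\|_2$ for the usual Euclidean norm. Powers and absolute values of vectors are taken coordinatewise, and $\dW_p$ is the Wasserstein distance of order $p$.

Let $x^\up$ be the vector $x$ sorted in nondecreasing order. We identify it with the quantile function on $(0,1)$ of the empirical measure $N^{-1}\sum_j\delta_{x_j}$. Then $|x^\up-y^\up|_p$ is the $\dW_p$ distance between the two empirical measures, and in particular $|x^\up-y^\up|_p\le|x-y|_p$. For random vectors $U,V\in\R^N$, define
\[
\D_p(U,V):=\inf\E|U^\up-V^\up|_p,
\]
where the infimum is over all couplings of $U$ and $V$. Every coupling of the sorted vectors lifts to a coupling of $U$ and $V$. Hence $\D_p$ satisfies the triangle inequality, and Kantorovich duality gives
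\[
\D_p(U,V)=\sup\big\{\Delta_f(U,V):\ f\text{ permutation invariant},\ |f(x)-f(y)|\le|x-y|_p\big\}.
\]
Note that $\D_1\le\D_2$. A bound on $\D_2$ covers the following objects simultaneously.

\paragraph{Activations and level sets.} The two classical formulas for $\dW_1$ on the line read
\[
|x^\up-y^\up|_1=\sup_{h\ 1\text{-Lipschitz}}\Big|\frac1N\sum_j\{h(x_j)-h(y_j)\}\Big|=\int_\R\frac{\big|\#\{j:x_j\ge t\}-\#\{j:y_j\ge t\}\big|}{N}\,dt.
\]
The first links $\D_1$ to \eqref{eq:question}. If the coordinates are test statistics, the second compares the proportions of rejections over all thresholds.

\paragraph{Symmetric norms and optimization problems.} Admissible test functions for $\D_2$ include every permutation invariant norm dominated by $|\cdot|_2$ and the distance to any permutation invariant set. They also include every optimal value $\inf_\theta N^{-1}\sum_jh_\theta(x_j)$ that is finite, where the $h_\theta$ are $1$-Lipschitz.

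\paragraph{Why sorting is needed.} Let $X_1$ be uniform on the columns of an $N\times N$ Hadamard matrix and their negatives. Its coordinates are signs, $W$ is standard Gaussian, and $W_n$ takes at most $(2N)^n$ values. A $|\cdot|_1$-ball of radius $r$ has Gaussian measure at most $(2er)^N$. So for fixed $n$ and large $N$, every coupling has $\E|W_n-W|_1\ge1/(8e)$.

\section{Gaussian Approximation of Sorted Vectors}\label{sec:main}
For $2<q\le\infty$, let $\mathcal P_q$ be the class of laws of centered random vectors, of any dimension $N$, whose coordinates all have $L_q$ norm at most one. Set
\[
\gamma_q=\frac{q-2}{3q-2},\qquad\text{so that}\quad\gamma_3=\frac17,\quad\gamma_4=\frac15,\quad\gamma_\infty=\frac13.
\]

\subsection{Upper bound}
The upper bound holds under a condition of Lindeberg type on each coordinate separately. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
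Let $Y_1,\dots,Y_n\in\R^N$ be independent and centered, with $\max_j\sum_i\E[Y_{ij}^2]\le1$. Let $W_n=\sum_iY_i$, let $W$ be centered Gaussian with the same covariance, and let $b\in\R^N$ satisfy $|b|_4\le1$. If $\eps>0$ satisfies
\begin{equation}\label{eq:lindeberg}
\max_{1\le j\le N}\ \sum_{i=1}^n\E\big[\min\{Y_{ij}^2,\ \eps^{-3}Y_{ij}^4\}\big]\le\eps^2,
\end{equation}
then $\D_2(b+W_n,\,b+W)\le C\eps$. In particular, if $Y_i=X_i/\sqrt n$ and the laws of the $X_i$ belong to $\mathcal P_q$ with $2<q\le4$, then
\begin{equation}\label{eq:rate}
\D_2(b+W_n,\,b+W)\le Cn^{-\gamma_q}.
\end{equation}
\end{theorem}

Nothing is assumed about $N$, the covariance, the dependence among coordinates, or the characteristic functions. If Lindeberg's condition holds uniformly over the coordinates of a triangular array, then \eqref{eq:lindeberg} eventually holds for every fixed $\eps$. Thus $\D_2\to0$ however fast $N$ grows.

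The closest earlier bounds for this class of test functions come from coupling the unsorted vectors. For bounded coordinates, Theorem~1 of \citet{emz}, which sharpens \citet{zhai}, gives $\D_2\le C\sqrt{N\log(2n)/n}$. Under fourth moments, \citet{bonis} and \citet{fangkoike} give bounds that are polynomial in $N$; see also the Yurinskii couplings of \citet{cmu}. The example in Section~\ref{sec:prelim} shows that no bound for unsorted vectors can be uniform in $N$. Much larger dimensions are allowed for maxima and rectangles \citep{cck,cckk} and for the $k$th largest coordinate \citep{songfeng}, but those results concern different test functions and do not couple the whole sorted vector.

The empirical distribution of many correlated Gaussian coordinates has been studied in multiple testing by \citet{efron}, \citet{azriel} and \citet{delattre}. Under strong correlation it remains random as $N\to\infty$. Theorem~\ref{thm:upper} shows that, for normalized sample means, the Gaussian model describes this randomness correctly up to an error $n^{-\gamma_q}$. We are not aware of an earlier bound on $\D_1$ or $\D_2$ that is uniform in the dimension.

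\subsection{Lower bound}
The next result, proved in Appendix~\ref{app:lower}, shows that \eqref{eq:rate} cannot be improved, even with $b=0$ and the weaker distance $\D_1$.

\begin{theorem}\label{thm:lower}
For every $2<q\le\infty$ and $n\ge32$, there is a symmetric law in $\mathcal P_q$, with all coordinate variances at least $1/9$, such that the normalized sum $W_n$ of $n$ iid copies satisfies
\[
\D_1(W_n,W)\ge cn^{-\gamma_q}.
\]
Consequently, for $2<q\le4$, $1\le p\le2$ and $n\ge 32$,
\[
cn^{-\gamma_q}\le\sup_{\mathcal P_q}\D_p(W_n,W)\le Cn^{-\gamma_q}.
\]
\end{theorem}

The example explains the exponent. One common factor spreads $N$ coordinates about $1/N$ apart, so that sorting has almost no effect on smaller perturbations. The sample also contains about $N$ rare jumps in $N$ orthogonal directions. Their sum lies in a lattice and is far from Gaussian, as in the lower bound of \citet{zhai}. The moment condition allows this sum to have size $(N/n)^{1/2-1/q}$, which equals $1/N$ when $N=n^{\gamma_q}$.

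For $q=4$ the common factor may be taken Gaussian. Each coordinate is then symmetric and satisfies Cram\'er's condition uniformly. Integrating Petrov's expansion, as stated in Theorem~4.1 of \citet{partII}, shows that the error in the mean of $N^{-1}\sum_jh(W_{n,j})$ is $O(1/n)$ for every $1$-Lipschitz $h$. For this law, moving the supremum inside the expectation changes the rate from at most $n^{-1}$ to $n^{-1/5}$.

\section{Comparison and Applications}\label{sec:appl}
The same method compares two Gaussian vectors. For a symmetric matrix $A$, put
\[
\|A\|_\star:=|A|_6+|\diag A|_2\ \le\ 2\max_{j,l}|A_{jl}|.
\]

\begin{theorem}\label{thm:comparison}
Let $W\sim N(0,\Sigma)$ and $W'\sim N(0,\Sigma')$ in $\R^N$, with $\max_j\Sigma_{jj}\le1$, and let $|b|_4\le1$. With $\delta=\|\Sigma-\Sigma'\|_\star$,
\[
\D_2(b+W,\,b+W')\le C(\delta^{2/5}+\delta^{1/2}).
\]
The exponent $2/5$ cannot be increased, even if $\delta$ is replaced by $\max_{j,l}|\Sigma_{jl}-\Sigma'_{jl}|$.
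\end{theorem}

The proof is in Appendix~\ref{app:comparison}. For the expected maximum, the corresponding bound of \citet{chatterjee} is of order $(\max_{j,l}|\Sigma_{jl}-\Sigma'_{jl}|\log N)^{1/2}$.

\subsection{Application to ridge functions}
We now answer the question of the introduction. The proof is in Appendix~\ref{app:ridge}.

\begin{proposition}\label{prop:ridge}
Let $X_i\in\R^d$ be iid, centered and square integrable, and let $2<q\le4$. Let $\mu$ be a probability measure on $\R^d\times\R$ with finite second moment. Suppose that $\int b^4d\mu\le1$ and that $\E|\langle a,X_1\rangle|^q\le1$ for $\mu$-almost every $(a,b)$. Let $\nu_x$ be the law of $\langle a,x\rangle+b$ under $\mu$. Then $W_n=n^{-1/2}\sum_iX_i$ and $W$ can be coupled so that the functions \eqref{eq:ridge} satisfy
\[
\E\Big[\sup_{h\ 1\text{-Lipschitz}}|f_h(W_n)-f_h(W)|\Big]\le\E\big[\dW_2(\nu_{W_n},\nu_W)\big]\le Cn^{-\gamma_q}.
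\]
\end{proposition}

The rate is optimal already for the left hand side. To see this, take $\mu$ uniform on the coordinate directions with $b=0$, and apply Theorem~\ref{thm:lower}.

\subsection{Application to the bootstrap}
In practice the covariance is unknown. Let $g_1,\dots,g_n$ be independent standard normal variables, independent of the data, and set $W_n^*=n^{-1/2}\sum_ig_i(X_i-\bar X)$. In the next result, proved in Appendix~\ref{app:bootstrap}, the first argument of $\D_2$ has its conditional law given the data, and the second has its unconditional law.

\begin{theorem}\label{thm:bootstrap}
Let $2<q\le4$, and let $X_1,\dots,X_n$ be iid with law in $\mathcal P_q$.
\begin{enumerate}[label=(\roman*)]
\item If $|b|_4\le1$, then $\E[\D_2(b+W_n^*,\,b+W_n)]\le Cn^{-\gamma_q}$.
\item For every $n\ge32$, there are $N$ and $b\in\R^N$ with $|b|_4\le1$ such that the following holds. For every rule that generates a random vector $\widehat T$ from the data, some law in $\mathcal P_q$ on $\R^N$ has $\E[\D_2(\widehat T,\,b+W_n)]\ge cn^{-\gamma_q}$.
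\end{enumerate}
\end{theorem}

Thus no other resampling scheme, and no estimated higher-order correction, improves the worst-case rate of the multiplier bootstrap in this problem.

\section{Discussion}\label{sec:disc}
Moment conditions on one-dimensional marginals are enough to approximate the joint law of all the ridge superpositions built on a given measure. We have found the exact dimension-free rate for $2<q\le4$, a range that includes the third and fourth moment assumptions of \citet{partII}. We have not determined the rate for $q>4$. There our results place it between $n^{-\gamma_q}$ and $n^{-1/5}$, so even bounded coordinates do not give a rate better than $n^{-1/3}$. We expect the lower bound to be the true order. Independence enters the proof through resampling one summand at a time, and dependent summands would need a further argument.

\newpage
\appendix

\section{A Smoothing Inequality}\label{app:smoothing}
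Fix $0<\eps\le1$. We reduce $\D_2$ to smooth test functions in three steps. We smooth the sorting map, project to dimension $O(1/\eps)$, and regularize the test function in that dimension. Here $L_p=L_p(0,1)$, and $D^kg[y^k]$ is the $k$th derivative of $g$ in the direction $y$. For a symmetric matrix $A$, we write $D^2g[A]=\sum_{j,l}A_{jl}\partial_j\partial_lg$.

\subsection{Smoothed sorting}
Let $F(s)=(1+e^{-s})^{-1}$. For $x\in\R^N$ and $u\in(0,1)$, define $Q_x(u)$ by
\begin{equation}\label{eq:Q}
\frac1N\sum_jF(z_j)=u,\qquad z_j=\frac{Q_x(u)-x_j}{\eps}.
\end{equation}
Thus $Q_x$ is the quantile function of the density $\varphi(s)=(N\eps)^{-1}\sum_jF'((s-x_j)/\eps)$. It is smooth in $(x,u)$ by the implicit function theorem. Put
\[
p_j(x,u)=\frac{F'(z_j)}{\sum_lF'(z_l)},\qquad(P_xy)(u)=\sum_jp_j(x,u)y_j,\qquad\omega_x(u)=|Np(x,u)|_{6/5}^2.
\]
For any $p\in\R^N$ with nonnegative entries, H\"older's inequality gives
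\begin{equation}\label{eq:holder}
\sum_{j,l}p_jp_l|A_{jl}|\le|A|_6\,|Np|_{6/5}^2.
\end{equation}

\begin{lemma}\label{lem:Q}
For $x,x',y\in\R^N$ and symmetric $A$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\|Q_x-x^\up\|_{L_4}\le C\eps$.
\item $\int_0^1p_j(x,u)\,du=1/N$, and hence $\|P_xy\|_{L_2}\le|y|_2$.
\item $DQ_x[y]=P_xy$, and $|D^kQ_x[y^k]|\le C_k\eps^{1-k}P_x(|y|^k)$ pointwise, where $C_k$ depends only on $k$.
\item $|D^2Q_x[A]|\le\eps^{-1}\big(P_x|\diag A|+3|A|_6\,\omega_x\big)$ pointwise.
\item $\|\omega_x\|_{L_2}\le C\eps^{-1/3}(1+|x|_4)$.
\item If $|x-x'|_\infty\le4\eps$, then $p_j(x',u)\le e^{16}p_j(x,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left side is the $\dW_4$ distance between the empirical measure of $x$ and its convolution with the law of $\eps$ times a logistic variable.

(b) Substitute $s=Q_x(u)$, so that $du=\varphi(s)ds$ and $p_j=F'((s-x_j)/\eps)/(N\eps\varphi(s))$. This gives the integral. The norm bound follows from $(P_xy)^2\le P_x(y^2)$.

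(c) Fix $u$, and let a dot denote differentiation along the line $x+ty$. Write $\langle a\rangle=\sum_jp_ja_j$ and $\tau_j=F''(z_j)/F'(z_j)=1-2F(z_j)\in[-1,1]$. Differentiating \eqref{eq:Q} gives $\dot Q=\langle y\rangle$. Therefore
\[
\dot z=\frac{\langle y\rangle-y}{\eps},\qquad\dot\tau=-\frac{1-\tau^2}{2}\,\dot z,\qquad\frac{d}{dt}\langle a\rangle=\langle\dot a\rangle+\langle a\tau\dot z\rangle-\langle a\rangle\langle\tau\dot z\rangle.
\]
By induction, $\eps^{k-1}D^kQ_x[y^k]$ is a fixed finite linear combination of products $\prod_r\langle\tau^{a_r}y^{k_r}\rangle$, with nonnegative integer exponents and $\sum_rk_r=k$. By Jensen's inequality, each product has absolute value at most $\langle|y|^k\rangle$.

(d) The rules above give $\ddot Q=-\eps^{-1}\langle\tau(y-\langle y\rangle)^2\rangle$. By linearity in $yy^\top$,
\[
-\eps D^2Q_x[A]=\sum_jp_j\tau_jA_{jj}+\sum_{j,l}p_jp_l(\langle\tau\rangle-2\tau_j)A_{jl}.
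\]
Now apply \eqref{eq:holder}.

(e) Since $\sum_jp_j=1$ and $F'\le1$, we have $\omega_x\le(\max_jNp_j)^{1/3}\le(\eps\varphi(Q_x))^{-1/3}$. Hence
\[
\|\omega_x\|_{L_2}^2\le\eps^{-2/3}\int_\R\varphi^{1/3}\le\eps^{-2/3}\Big(\int_\R(1+s^4)\varphi(s)\,ds\Big)^{1/3}\Big(\int_\R\frac{ds}{\sqrt{1+s^4}}\Big)^{2/3}.
\]
By (a), $\int s^4\varphi(s)\,ds\le C(1+|x|_4)^4$.

(f) By (c), $|Q_x-Q_{x'}|\le|x-x'|_\infty$ pointwise, so each $z_j$ changes by at most $8$. As $|F''|\le F'$, each $F'(z_j)$ changes by a factor of at most $e^8$.
\end{proof}

\subsection{Random projection}
This step uses the argument of \citet{jl}, in the spirit of the width estimates of \citet{kashin}. We need the following entropy bound \citep[Theorem 2.7.5]{vdvw}. For any probability measure $\nu$ on $\R$, the monotone functions with values in $[0,1]$ can be covered by $\exp(C/\delta)$ balls of radius $\delta$ in $L_2(\nu)$.

\begin{lemma}\label{lem:net}
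There is a set $\mathcal N\subset L_2$ of at most $e^{C/\eps}$ step functions such that every nondecreasing $z\in L_4$ satisfies $\dist_{L_2}(z,\mathcal N)\le C\eps(1+\|z\|_{L_4}^2)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of nondecreasing $z$ with $\|z\|_{L_4}\le1$. Such a function satisfies $|z(u)|\le\min(u,1-u)^{-1/4}$. For $r\ge1$, the set $I_r=\{u:2^{-r-1}<\min(u,1-u)\le2^{-r}\}$ has measure $2^{-r}$, and $|z|\le2^{(r+1)/4}$ on it. So the restrictions of $\mathcal K$ to $I_r$ have a net in $L_2(I_r)$ of radius $\delta2^{-r/8}/3$ and log-cardinality at most $C2^{-r/8}/\delta$. For large $r$ the zero function alone is such a net. Since $\sum_{r\ge1}2^{-r/4}<9$, these nets combine to a $\delta$-net of $\mathcal K$ of log-cardinality at most $C/\delta$.

For each integer $k\ge0$ with $2^k\le1/\eps$, take an $\eps4^k$-net of $2^k\mathcal K$ of log-cardinality at most $C/\eps$. Let $\mathcal N$ be the union of these nets and $\{0\}$. Given $z$, let $k\ge0$ be the least integer with $\|z\|_{L_4}\le2^k$. Then $\dist(z,\mathcal N)\le\eps4^k\le\eps(1+4\|z\|_{L_4}^2)$, where the point $0$ is used if $2^k>1/\eps$. Finally, replace each element of $\mathcal N$ by a step function within distance $\eps$.
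\end{proof}

Choose a finite partition of $(0,1)$ into intervals on which all elements of $\mathcal N$ are constant. Let $\mathcal E\subset L_2$ be the space of step functions on this partition. The orthogonal projection $z\mapsto\bar z$ onto $\mathcal E$ averages over the intervals. Let $G_1,\dots,G_m$ be independent standard Gaussian vectors of the Euclidean space $\mathcal E$, independent of everything else, and set
\[
m=\lceil8\log(2\#\mathcal N)\rceil\le C/\eps,\qquad\Pi z=m^{-1/2}\big(\langle G_k,z\rangle_{L_2}\big)_{k\le m}\in\R^m.
\]
Write $\E_\Pi$ for the expectation over $\Pi$ alone. For $z\in L_2$,
\begin{equation}\label{eq:Pi-moments}
\E_\Pi\|\Pi z\|_2^2\le\|z\|_{L_2}^2,\qquad\E_\Pi\|\Pi z\|_2^4\le3\|z\|_{L_2}^4.
\end{equation}
If $B$ is a symmetric operator on $\mathcal E$, then $\Pi B\Pi^*$ has entries $m^{-1}\langle G_k,BG_l\rangle$. Summing their second moments gives
\begin{equation}\label{eq:Pi-HS}
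m\,\E_\Pi\|\Pi B\Pi^*\|_{HS}^2=(m+1)\|B\|_{HS}^2+(\tr B)^2.
\end{equation}

\begin{lemma}\label{lem:projection}
For random nondecreasing functions $U,V\in L_4$, viewed as random elements of $L_2$,
\[
\dW_1(U,V)\le4\,\E_\Pi\big[\dW_1(\Pi U,\Pi V)\big]+C\eps\big(1+\E\|U\|_{L_4}^2+\E\|V\|_{L_4}^2\big).
\]
The distance on the right is computed with $\Pi$ fixed.
\end{lemma}

\begin{proof}
Let $\widehat U,\widehat V$ be nearest points of $\mathcal N$ to $U,V$. We have $\Prob(\chi_m^2\le m/4)\le e^{-m/4}$. By a union bound, with probability at least $1/2$ all $z,z'\in\mathcal N$ satisfy $\|z-z'\|_{L_2}\le2\|\Pi z-\Pi z'\|_2$. On that event, $\dW_1(\widehat U,\widehat V)\le2\dW_1(\Pi\widehat U,\Pi\widehat V)$. The left side does not depend on $\Pi$, so
\[
\dW_1(\widehat U,\widehat V)\le4\,\E_\Pi\big[\dW_1(\Pi\widehat U,\Pi\widehat V)\big].
\]
By \eqref{eq:Pi-moments}, removing the hats on both sides costs at most $5\E\|U-\widehat U\|_{L_2}+5\E\|V-\widehat V\|_{L_2}$. Lemma~\ref{lem:net} completes the proof.
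\end{proof}

\subsection{Regularization}
Let $\psi:\R^m\to\R$ be bounded and $1$-Lipschitz. By the theorem of \citet{lasrylions}, the function
\[
\psi_\eps(x)=\sup_z\inf_y\Big\{\psi(y)+\frac{\|z-y\|_2^2}{2\eps}-\frac{\|z-x\|_2^2}{\eps}\Big\}
\]
is differentiable with a $(2/\eps)$-Lipschitz gradient. It follows from the formula that $\psi_\eps$ is $1$-Lipschitz and that $|\psi_\eps-\psi|\le\eps$. Let $\Psi$ be the convolution of $\psi_\eps$ with $N(0,\eps^2I_m/m)$. Then $|\Psi-\psi|\le2\eps$. Placing two derivatives on $\psi_\eps$ and the others on the Gaussian density bounds the operator norm of $D^k\Psi$ by $C_k\eps^{-1}(\sqrt m/\eps)^{k-2}$ for $k\ge2$. Since $m\le C/\eps$,
\begin{equation}\label{eq:Psi}
\|D\Psi\|\le1,\qquad\|D^2\Psi\|\le C\eps^{-1},\qquad\|D^3\Psi\|\le C\eps^{-5/2},\qquad\|D^4\Psi\|\le C\eps^{-4}.
\end{equation}

Let $\mathcal F_\Pi$ be the class of functions $f(x)=\Psi(\Pi Q_x)$ on $\R^N$, with $\Psi$ obtained in this way. By Lemma~\ref{lem:Q}(c), each such $f$ is smooth with bounded derivatives. Combining Lemma~\ref{lem:Q}(a), Lemma~\ref{lem:projection} and Kantorovich duality in $\R^m$, we obtain, for all random vectors $U,V\in\R^N$,
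\begin{equation}\label{eq:smoothing}
\D_2(U,V)\le4\,\E_\Pi\Big[\sup_{f\in\mathcal F_\Pi}\Delta_f(U,V)\Big]+C\eps\big(1+\E|U|_4^2+\E|V|_4^2\big).
\end{equation}

\section{Derivatives of the Test Functions}\label{app:derivatives}
The operator norm of $\Pi$ may be large. We therefore apply $\Pi$ only to vectors and operators that depend neither on $\Pi$ nor on $\Psi$.

\begin{lemma}\label{lem:second}
For $x\in\R^N$ and symmetric $A$,
\[
\E_\Pi\sup_{f\in\mathcal F_\Pi}\big|D^2f(x)[A]\big|\le C\eps^{-3/2}(1+|x|_4)\|A\|_\star.
\]
\end{lemma}

\begin{proof}
Write $p_j=p_j(x,\cdot)$, and let $B=\sum_{j,l}A_{jl}\,\bar p_j\otimes\bar p_l$, a symmetric operator on $\mathcal E$. Since $\Pi p_j=\Pi\bar p_j$, the chain rule gives
\[
D^2f(x)[A]=D\Psi\big[\Pi D^2Q_x[A]\big]+\tr\big(D^2\Psi\ \Pi B\Pi^*\big).
\]
By \eqref{eq:Psi}, the first term is at most $\|\Pi D^2Q_x[A]\|_2$ in absolute value, and the second is at most $C\eps^{-1}\sqrt m\,\|\Pi B\Pi^*\|_{HS}$. By \eqref{eq:Pi-moments} and \eqref{eq:Pi-HS}, the expectation in the lemma is at most
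\begin{equation}\label{eq:second-split}
\|D^2Q_x[A]\|_{L_2}+C\eps^{-1}\big(\sqrt m\,\|B\|_{HS}+|\tr B|\big).
\end{equation}
Lemma~\ref{lem:Q}(b),(d) bound the first summand by $\eps^{-1}(|\diag A|_2+3|A|_6\|\omega_x\|_{L_2})$. The functions $\bar p_j$ are nonnegative, sum to one, and have integral $1/N$. So Jensen's inequality gives
\[
\|B\|_{HS}^2=\iint\Big(\sum_{j,l}A_{jl}\bar p_j(u)\bar p_l(u')\Big)^2du\,du'\le|A|_2^2\le|A|_6^2.
\]
By \eqref{eq:holder} and the convexity of $|\cdot|_{6/5}^2$,
\[
|\tr B|\le|A|_6\int_0^1|N\bar p(u)|_{6/5}^2\,du\le|A|_6\int_0^1\omega_x(u)\,du.
\]
Insert these bounds in \eqref{eq:second-split}, and use Lemma~\ref{lem:Q}(e) and $m\le C/\eps$.
\end{proof}

\begin{lemma}\label{lem:fourth}
Let $x,y_1,\dots,y_n\in\R^N$ with $|y_i|_\infty\le4\eps^{3/2}$, and let $x^{(i)}$ lie on the segment from $x$ to $x+y_i$. Put $R=|\sum_iy_i^4|_2$ and $S=\sum_i|y_i|_2^2$. Then
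\[
\E_\Pi\sup_{f\in\mathcal F_\Pi}\Big|\sum_iD^4f(x^{(i)})[y_i^4]\Big|\le C\big(\eps^{-4}R+\eps^{-3/2}\sqrt{RS}\big).
\]
\end{lemma}

\begin{proof}
We have $\sum_i|y_i|_4^4=|\sum_iy_i^4|_1\le R$, and hence $\sum_i|y_i|_2|y_i|_4^2\le\sqrt{RS}$. Let $r_{ik}=D^kQ_{x^{(i)}}[y_i^k]$ and $w_{ik}=\Pi r_{ik}$. By Lemma~\ref{lem:Q}(b),(c),
\[
\|r_{i1}\|_{L_2}\le|y_i|_2,\qquad\|r_{ik}\|_{L_2}\le C\eps^{1-k}|y_i|_\infty^{k-2}|y_i|_4^2\le C\eps^{k/2-2}|y_i|_4^2\quad(k=2,3,4).
\]
With the derivatives of $\Psi$ evaluated at $\Pi Q_{x^{(i)}}$, the chain rule reads
\begin{align*}
D^4f(x^{(i)})[y_i^4]={}&D^4\Psi[w_{i1}^4]+6D^3\Psi[w_{i1},w_{i1},w_{i2}]+3D^2\Psi[w_{i2},w_{i2}]\\
&+4D^2\Psi[w_{i1},w_{i3}]+D\Psi[w_{i4}].
\end{align*}
Apply \eqref{eq:Psi}, and then H\"older's inequality and \eqref{eq:Pi-moments}. After summation over $i$, the first four terms contribute at most
\[
C\eps^{-4}R,\qquad C\eps^{-7/2}R,\qquad C\eps^{-3}R,\qquad C\eps^{-3/2}\sqrt{RS},
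\]
respectively. For the last term, we move all the gradients to the common point $\Pi Q_x$:
\[
\Big|\sum_iD\Psi(\Pi Q_{x^{(i)}})[w_{i4}]\Big|\le\Big\|\Pi\sum_ir_{i4}\Big\|_2+C\eps^{-1}\sum_i\|\Pi(Q_{x^{(i)}}-Q_x)\|_2\,\|w_{i4}\|_2.
\]
Since $\|Q_{x^{(i)}}-Q_x\|_{L_2}\le|y_i|_2$, the second part has expectation at most $C\eps^{-1}\sqrt{RS}$. By Lemma~\ref{lem:Q}(c),(f), we have $|\sum_ir_{i4}|\le C\eps^{-3}P_x(\sum_iy_i^4)$ pointwise. So the first part has expectation at most $C\eps^{-3}R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The distance in question is at most $2$, so we may assume $\eps\le1$.

\paragraph{Truncation.} Let $\widetilde Y_{ij}$ be $Y_{ij}\mathbf 1\{|Y_{ij}|\le\eps^{3/2}\}$ minus its mean. By \eqref{eq:lindeberg},
\begin{equation}\label{eq:truncation}
\E\Big|\sum_i(Y_i-\widetilde Y_i)\Big|_2^2=\sum_i\E|Y_i-\widetilde Y_i|_2^2\le\eps^2.
\end{equation}
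A jointly Gaussian pair with the covariance of $(\sum_iY_i,\sum_i\widetilde Y_i)$ obeys the same bound. At a cost of $2\eps$, we may therefore replace $Y_i$ by $\widetilde Y_i$ and assume that, for all $i,j$,
\begin{equation}\label{eq:truncated}
|Y_{ij}|\le2\eps^{3/2},\qquad\sum_i\E[Y_{ij}^2]\le1,\qquad\sum_i\E[Y_{ij}^4]\le16\eps^5.
\end{equation}

Let $\Sigma$ be the covariance of $W_n$, and let $A=\sum_iY_iY_i^\top-\Sigma$. Each entry $A_{jl}$ is a sum of independent centered variables that are bounded by $8\eps^3$ and have total variance at most $16\eps^5$. Rosenthal's inequality gives $\E[A_{jl}^6]\le C(\eps^{15}+\eps^{17})$, whence
\begin{equation}\label{eq:A}
\E\|A\|_\star^2\le C\eps^5.
\end{equation}
Take $W$ independent of the $Y_i$, and put $T_t=b+\sqrt t\,W_n+\sqrt{1-t}\,W$. By \eqref{eq:truncated}, $\E|T_t|_4^4\le C$ for $0\le t\le1$.

\paragraph{An interpolation identity.} We eliminate third derivatives by exchangeability. This idea is taken from \citet[Lemma 3.1]{fangkoike}. Let $(Y_i')$ be an independent copy of $(Y_i)$, also independent of $W$, and let $V_i=Y_i'-Y_i$. Fix $f\in\mathcal F_\Pi$ and $0<t<1$, and define $\eta_i(s)=\E[f(T_t+s\sqrt t\,V_i)]$.

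Exchanging $Y_i$ and $Y_i'$ shows that $\eta_i(s)=\eta_i(1-s)$. The trapezoidal rule with integral remainder, applied to $\eta_i''$, therefore gives
\[
-2\eta_i'(0)=\eta_i''(0)-\frac12\int_0^1s(1-s)\eta_i^{(4)}(s)\,ds.
\]
Integrating out $Y_i'$ gives
\[
\eta_i'(0)=-\sqrt t\,\E Df(T_t)[Y_i],\qquad\sum_i\eta_i''(0)=t\,\E D^2f(T_t)[A+2\Sigma].
\]
By Gaussian integration by parts, $\frac{d}{dt}\E f(T_t)=\frac1{2\sqrt t}\sum_i\E Df(T_t)[Y_i]-\frac12\E D^2f(T_t)[\Sigma]$. Together these identities yield
\begin{equation}\label{eq:interpolation}
\frac{d}{dt}\E f(T_t)=\frac14\E D^2f(T_t)[A]-\frac t8\int_0^1s(1-s)\,\E\sum_iD^4f(T_t+s\sqrt t\,V_i)[V_i^4]\,ds.
\end{equation}

\paragraph{Conclusion.} We have $|V_i|_\infty\le4\eps^{3/2}$. By \eqref{eq:truncated}, the variables $S=\sum_i|V_i|_2^2$ and $R=|\sum_iV_i^4|_2$ satisfy $\E S\le2$ and
\[
\E R^2\le\max_j\Big\{\Big(\sum_i\E V_{ij}^4\Big)^2+\sum_i\E V_{ij}^8\Big\}\le C\eps^{10}.
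\]
Integrate \eqref{eq:interpolation} over $t$, move the supremum over $f$ inside the integrals, and average over $\Pi$. Lemmas~\ref{lem:second} and~\ref{lem:fourth} apply conditionally on $(Y_i,Y_i')_{i\le n}$ and $W$. With \eqref{eq:A} and the Cauchy--Schwarz inequality, they give
\begin{align*}
\E_\Pi\sup_{f\in\mathcal F_\Pi}\Delta_f(T_1,T_0)&\le C\eps^{-3/2}\sup_t\E\big[(1+|T_t|_4)\|A\|_\star\big]+C\eps^{-4}\E R+C\eps^{-3/2}\sqrt{\E R\ \E S}\\
&\le C\big(\eps^{-3/2}\eps^{5/2}+\eps^{-4}\eps^5+\eps^{-3/2}\eps^{5/2}\big)\le C\eps.
\end{align*}
The first assertion now follows from \eqref{eq:smoothing}.

For $2<q\le4$ we have $\min\{y^2,\eps^{-3}y^4\}\le\eps^{-3(q-2)/2}|y|^q$. So in the second assertion, \eqref{eq:lindeberg} holds as soon as $n^{1-q/2}\le\eps^{(3q-2)/2}$. Taking $\eps=n^{-\gamma_q}$ proves \eqref{eq:rate}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The following notation is also used in Appendices~\ref{app:comparison} and~\ref{app:bootstrap}. Let $N\ge4$ be a power of two, and let $H$ be the Sylvester--Hadamard matrix of order $N$. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $H^2=NI_N$. Put
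\[
v=(1+j/N)_{j\le N},\qquad\lambda=2^{-151},\qquad\kappa=2^{-16}\lambda,\qquad\rho=\kappa/N.
\]

\begin{lemma}\label{lem:ramp}
If $x=\zeta v+y$ with $\zeta>0$, then $|x^\up-x|_p\le N|y|_{2p}^2/\zeta$ for every $p\ge1$.
\end{lemma}

\begin{proof}
Clip the coordinates of $y$ to $[-a,a]$, where $a=\zeta/(2N)$, and call the result $y'$. The vector $x'=\zeta v+y'$ is sorted. Since sorting is a contraction, $|x^\up-x|_p\le2|x-x'|_p$. Finally, $|x_j-x_j'|=(|y_j|-a)_+\le y_j^2/(4a)$.
\end{proof}

\paragraph{The example.} Choose $N$ with $4n^{\gamma_q}\le N<8n^{\gamma_q}$. Then $N\le n$, because $n\ge32$. Let $J$ equal each of the $2N$ vectors $\pm\mathbf e_l$ with probability $1/(2n)$, and let $J=0$ otherwise. Let $\xi$ be an independent random sign. If $q\le4$, a standard normal $\xi$ works as well. Define
\[
X=\xi v+\rho\sqrt{n/N}\,HJ.
\]
Each coordinate of the second summand has $L_q$ norm
\begin{equation}\label{eq:jump}
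\kappa\,n^{1/2-1/q}N^{-3/2+1/q}\le\kappa.
\end{equation}
Hence $X/3$ has a symmetric law in $\mathcal P_q$ with variances at least $1/9$. It suffices to prove the bound for $X$. For $n$ iid copies,
\[
W_n=\zeta_nv+\rho N^{-1/2}HK,\qquad W\overset{d}{=}\zeta v+\rho Z.
\]
Here $\zeta_n=n^{-1/2}\sum_i\xi_i$, the vector $K=\sum_iJ_i\in\mathbb Z^N$ has identity covariance, and $(\zeta,Z)$ is standard Gaussian in $\R^{1+N}$.

Let $\mathcal V$ be the plane spanned by $v$ and the constant vector. It is invariant under reversal of the order of the coordinates. Let $\mathcal L$ be the union of the planes $\rho N^{-1/2}Hk+\mathcal V$, over $k\in\mathbb Z^N$ with $|k|_1\le32$, together with their reversals. There are at most $2^N\binom{33N}{N}\le2^{34N}$ such $k$, so $\mathcal L$ consists of at most $2^{35N}$ translates of $\mathcal V$. Distances below are measured in $|\cdot|_1$.

\paragraph{The sorted sum is often close to $\mathcal L$.} Since $\E\zeta_n^4\le3$, symmetry and the Paley--Zygmund inequality give $\Prob(\zeta_n\ge1/2)\ge3/32$. Also $\Prob(|K|_2^2>32)\le1/32$. Suppose that $\zeta_n\ge1/2$ and $|K|_2^2\le32$. Then $|K|_1\le32$, so $W_n\in\mathcal L$, and Lemma~\ref{lem:ramp} gives $|W_n^\up-W_n|_1\le64N\rho^2$. Therefore
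\begin{equation}\label{eq:near}
\Prob\big(\dist(W_n^\up,\mathcal L)\le64\kappa\rho\big)\ge1/16.
\end{equation}

\paragraph{The sorted Gaussian vector is not.} Let $M=\lfloor N/3\rfloor$, so that $M\ge N/4$. The $M$ second differences $x_{3k-2}-2x_{3k-1}+x_{3k}$ vanish on $\mathcal V$. For $x=Z$ they are independent $N(0,6)$ variables, with joint density at most $6^{-M}$. If $\dist(W,w+\mathcal V)\le\lambda\rho$, then the absolute second differences of $Z-w/\rho$ sum to at most $2N\lambda$. This has probability at most
\[
6^{-M}\frac{(4N\lambda)^M}{M!}\le(8\lambda)^M\le2^{-37N}.
\]
By a union bound, $\Prob(\dist(W,\mathcal L)\le\lambda\rho)\le2^{-2N}\le1/256$.

With probability at least $63/64$, we have $|\zeta|\ge1/128$ and $|Z|_2^2\le128$. Lemma~\ref{lem:ramp} then places $W^\up$ within $2^{14}\kappa\rho$ of $W$ if $\zeta>0$. If $\zeta<0$, the same holds with the reversal of $W$, because the reversal of $\zeta v$ is $|\zeta|v$ plus a constant vector. As $\mathcal L$ is invariant under reversal,
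\begin{equation}\label{eq:far}
\Prob\big(\dist(W^\up,\mathcal L)\ge(\lambda-2^{14}\kappa)\rho\big)\ge31/32.
\end{equation}

Under any coupling, the events in \eqref{eq:near} and \eqref{eq:far} occur together with probability at least $1/32$, and then $|W_n^\up-W^\up|_1\ge\lambda\rho/2$. Hence $\D_1(W_n,W)\ge\lambda\rho/64\ge cn^{-\gamma_q}$. The two-sided bound follows from \eqref{eq:rate} and $\D_1\le\D_p\le\D_2$.\qed

\section{Proof of Theorem~\ref{thm:comparison}}\label{app:comparison}
If $\delta>1$, the distance is at most $\E|W|_2+\E|W'|_2\le1+\sqrt{1+\delta}\le3\sqrt\delta$. The case $\delta=0$ is trivial, so let $0<\delta\le1$. Take $W,W'$ independent, and put $T_t=b+\sqrt t\,W'+\sqrt{1-t}\,W$. Since $|\diag\Sigma'|_2\le2$, we have $\E|T_t|_4^4\le C$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E f(T_t)=\frac12\E D^2f(T_t)[\Sigma'-\Sigma].
\]
By \eqref{eq:smoothing} and Lemma~\ref{lem:second}, $\D_2(T_0,T_1)\le C(\eps+\eps^{-3/2}\delta)$. Choose $\eps=\delta^{2/5}$.

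For sharpness, let $b=v/2$, and let $W_\pm$ be centered Gaussian with covariance $\rho^2(I_N\pm N^{-1/2}H)/2$. All entries of the difference of these matrices have absolute value $\kappa^2N^{-5/2}$. The two matrices are $\rho^2$ times the projections onto two orthogonal subspaces of dimension $N/2$. So every coupling has $\E|W_+-W_-|_2\ge\E|W_+|_2\ge\rho/2$. By Lemma~\ref{lem:ramp}, sorting moves $b+W_\pm$ by at most $2N\E|W_\pm|_4^2\le4\kappa\rho$ in expected $|\cdot|_2$ norm. Hence
\[
\D_2(b+W_+,\,b+W_-)\ge\rho/4\ge c\,(\kappa^2N^{-5/2})^{2/5}.
\]
Letting $N\to\infty$ shows that the exponent cannot be increased.\qed

\section{Proof of Proposition~\ref{prop:ridge}}\label{app:ridge}
The supremum over $h$ equals $\dW_1(\nu_{W_n},\nu_W)$, which gives the first inequality. For the second, draw $(a_j,b_j)_{j\ge1}$ independently from $\mu$, and let $\mu_N$ be the empirical measure of the first $N$ points. Almost surely, $\dW_2(\mu_N,\mu)\to0$, every $a_j$ satisfies the moment condition, and $|(b_j)_{j\le N}|_4\le2$ for large $N$. Fix such a realization, and define $\nu_x^N$ from $\mu_N$ in the same way as $\nu_x$ from $\mu$.

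Apply \eqref{eq:rate} to the vectors $(\langle a_j,X_i\rangle/2)_{j\le N}$ with the shift $(b_j/2)_{j\le N}$. The resulting coupling lifts, by conditional distributions, to a coupling of $W_n$ and $W$ with $\E[\dW_2(\nu_{W_n}^N,\nu_W^N)]\le Cn^{-\gamma_q}$. Moreover,
\[
\dW_2(\nu_x^N,\nu_x)\le(1+\|x\|_2)\,\dW_2(\mu_N,\mu).
\]
It remains to take $N$ so large that $(2+\E\|W_n\|_2+\E\|W\|_2)\,\dW_2(\mu_N,\mu)\le n^{-\gamma_q}$.\qed

\section{Proof of Theorem~\ref{thm:bootstrap}}\label{app:bootstrap}
(i) Put $\eps=n^{-\gamma_q}$ and $Y_i=X_i/\sqrt n$, and define $\widetilde Y_i$ as in Appendix~\ref{app:upper}. Since $\E|\bar X|_2^2\le1/n$, inequality \eqref{eq:truncation} gives
\[
\E\Big|W_n^*-\sum_ig_i\widetilde Y_i\Big|_2\le n^{-1/2}+\eps.
\]
Let $\widetilde\Sigma$ be the covariance of $\sum_i\widetilde Y_i$, and let $\widetilde W\sim N(0,\widetilde\Sigma)$. Given the data, $\sum_ig_i\widetilde Y_i$ is Gaussian with covariance $\widetilde\Sigma+A$, where $A$ satisfies \eqref{eq:A}. By Theorem~\ref{thm:comparison} and Jensen's inequality,
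\[
\E\,\D_2\Big(b+\sum_ig_i\widetilde Y_i,\ b+\widetilde W\Big)\le C\,\E\big[\|A\|_\star^{2/5}+\|A\|_\star^{1/2}\big]\le C\eps.
\]
Appendix~\ref{app:upper} shows that $\D_2(b+\widetilde W,\,b+W_n)\le C\eps$. The triangle inequality proves (i).

(ii) We use Assouad's method. Take $N,J,K$ as in Appendix~\ref{app:lower}, and let $b=v/2$. For $\theta\in\{0,1\}^N$, let
\[
X^\theta=\rho\sqrt{n/N}\,H(\theta_lJ_l)_{l\le N}.
\]
Its law belongs to $\mathcal P_q$ by \eqref{eq:jump}. Each coordinate of the normalized sum $W_n^\theta$ has fourth moment at most $3\rho^4+\rho^4/N\le4\rho^4$. By Lemma~\ref{lem:ramp}, sorting moves $b+W_n^\theta$ by at most $4\kappa\rho$ in expected $|\cdot|_2$ norm.

Let $\phi(x)$ be the vector of absolute values of the coordinates of $N^{-1/2}H(x-b)$. Then $|\phi(x)-\phi(y)|_1\le|x-y|_2$. Also $\E\phi(b+W_n^\theta)=\rho\alpha\theta$, where $\alpha$ is the mean absolute value of a coordinate of $K$, so that $\alpha\ge(1-1/n)^{n-1}\ge1/3$.

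Given a rule $\widehat T$, which we may assume has finite risk, define $\widehat\theta=(\rho\alpha)^{-1}\E[\phi(\widehat T^\up)\mid\text{data}]$. The preceding estimates give
\[
|\widehat\theta-\theta|_1\le3\rho^{-1}\D_2(\widehat T,\,b+W_n^\theta)+12\kappa.
\]
Now let $\theta$ be uniform on $\{0,1\}^N$ and independent of the $n$ copies of $J$. Fix $l$. With probability $(1-1/n)^n\ge1/4$, none of these copies equals $\pm\mathbf e_l$. Conditionally on that event, $\theta_l$ is uniform and independent of the data. Thus $\E|\widehat\theta_l-\theta_l|\ge1/8$ for every $l$. It follows that some $\theta$ has
\[
\E\,\D_2(\widehat T,\,b+W_n^\theta)\ge\rho\,(1/24-4\kappa)\ge cn^{-\gamma_q},
\]
which proves (ii).\qed

\end{document}
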